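# A short proof of convergence for subgradient-push over time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the subgradient-push method, in which $n$ nodes minimize a sum of convex functions while communicating over a changing directed graph. Nedić and Olshevsky proved that all nodes converge to a common minimizer, and obtained a rate of $O(\ln t/\sqrt t)$. We give a short, self-contained proof of both theorems that needs no ergodicity theorem for products of stochastic matrices. It rests on one consequence of the triangle inequality: a round of communication lowers the weighted sum of pairwise distances between the nodes by at least a fixed multiple of the total length of the messages sent. The argument treats general and regular graphs together. For regular graphs it improves the original network constant from order $n^3B$ to order $n^2B$, where $B$ is the connectivity period.

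## I. Introduction

We study the minimization of a sum of $n$ convex functions, each held by one node of a network whose links are one-way and change with time. The subgradient-push method of Nedić and Olshevsky [1] solves this problem by interleaving subgradient steps with the push-sum protocol of [2]. A similar combination had been used on fixed graphs in [3].

The main difficulty is to show that the nodes stay close to one another. In [1], a geometric ergodicity theorem for row-stochastic matrices is imported and transferred to column-stochastic matrices by reversing time. The numerator and denominator of every iterate are then expanded in matrix products, and the resulting convolutions are estimated. The polynomial bound for regular graphs needs a second imported theorem [4].

Later work noticed that the push-sum ratios evolve by convex combinations [5], and the survey [6] gives a concise treatment of push-sum based on consensus theory. Lin and Liu [7], [8] reorganized the analysis around an absolute probability sequence, but they take the geometric estimate from [1]. The recent one-step analysis of gradient tracking in [9] assumes that products of doubly stochastic matrices contract. Every proof known to us for subgradient-push thus passes through the ergodicity of matrix products.

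We replace that part of the theory by a single one-step inequality, Lemma 3, which telescopes. It shows that the total disagreement among the nodes is at most a constant times the total size of the initial values and subgradient steps. The argument works directly in $\mathbb R^d$, and no result from the papers above is assumed.

Our argument is closest in spirit to Chazelle's work on the $s$-energy [10], [11]. He bounds the total edge length of bidirectional and cut-balanced averaging systems, in [11] by keeping an account for each pair of agents. Our potential is Gini's classical mean difference, taken with the push-sum weights. With squared distances it would be the weighted variance used in [4], [12]. Its terms are the components of the exterior product of values and weights, which appears in [13]. What we believe to be new is Lemma 3 and its use for perturbed push-sum. The reachability argument of Lemma 2 is standard, and the optimization argument of Section IV is a condensed form of the usual one [1], [14].

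Section II describes the method and states the theorems. Section III bounds the disagreement in perturbed push-sum, and Section IV deduces the theorems. Section V concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, a prime for the transpose, and $\mathbf 1$ for the all-ones vector. The second-largest singular value of $A$ is $\sigma_2(A)$. Sums over nodes run from $1$ to $n$.

## II. Problem, Algorithm and Main Results

The nodes seek a minimizer of
$$F(z)=\sum_i f_i(z),\qquad z\in\mathbb R^d,$$
where $f_i$ is known to node $i$ alone. We take $n\ge2$. (For $n=1$ there is no disagreement, and Section IV applies with $K=0$.)

At time $t\ge0$, messages travel along a directed graph $G(t)$ with a self-loop at every node. Let $N_i^{\rm in}(t)$ be the in-neighborhood of $i$ and $d_j(t)$ the out-degree of $j$, self-loops included. Put
$$A_{ij}(t)=\begin{cases}1/d_j(t)& j\in N_i^{\rm in}(t),\\ 0&\text{otherwise.}\end{cases}$$
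The columns of $A(t)$ sum to one, and its nonzero entries are at least $1/n$.

A *block* is a set of times $\{kB,\dots,(k+1)B-1\}$ with $k\ge0$. The graph sequence is *uniformly strongly connected* if, for some integer $B\ge1$, the union of the graphs in each block is strongly connected. It is *regular* if, at each time, all in-degrees and out-degrees are equal. In that case every $A(t)$ is doubly stochastic.

### A. The subgradient-push method

Starting from arbitrary $x_i(0)\in\mathbb R^d$ and from $y_i(0)=1$, the nodes compute
$$\begin{aligned}
y_i(t+1)&=\sum_jA_{ij}(t)\,y_j(t),\\
z_i(t+1)&=\frac1{y_i(t+1)}\sum_jA_{ij}(t)\,x_j(t),\\
x_i(t+1)&=y_i(t+1)\,z_i(t+1)-\alpha(t+1)\,g_i(t+1).
\end{aligned}\tag{1}$$
Here $\alpha(t)>0$ is the stepsize and $g_i(t)$ is a subgradient of $f_i$ at $z_i(t)$. The weights $y_i(t)$ are positive and sum to $n$. We write
$$\bar x(t)=\frac1n\sum_i x_i(t),\qquad \delta=\inf_{i,t}\,y_i(t)\le1 .$$

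### B. The results

The first statement is Theorem 1 of [1].

**Theorem 1.** *Assume that:*

*(a) the graph sequence is uniformly strongly connected;*

*(b) each $f_i:\mathbb R^d\to\mathbb R$ is convex, and the set $Z^*$ of minimizers of $F$ is nonempty;*

*(c) every subgradient of $f_i$ has norm at most $L_i<\infty$.*

*If $\alpha(t)$ is non-increasing, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$, then there is a $z^*\in Z^*$ such that $z_i(t)\to z^*$ for every $i$.*

To state the rate, let $L=\sum_iL_i$, $X=\sum_j\|x_j(0)\|$ and $A(t:s)=A(t)\cdots A(s)$. Define the running averages
$$\tilde z_i(t)=\frac{\sum_{s=1}^t\alpha(s)z_i(s)}{\sum_{s=1}^t\alpha(s)} .$$

**Theorem 2.** *Assume (a)–(c) and let $\alpha(t)=1/\sqrt t$. Then, for all $t\ge1$, all $i$ and all $z^*\in Z^*$,*
$$\begin{aligned}F(\tilde z_i(t+1))-F(z^*)\le{}&\frac{n\|\bar x(0)-z^*\|^2}{2\sqrt{t+1}}+\frac{L^2(1+\ln(t+1))}{2n\sqrt{t+1}}\\&+\frac{3K\big(LX+L^2(1+\ln t)\big)}{\sqrt{t+1}},\end{aligned}\tag{2}$$
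*where $K=6n^2B/\delta^2$. Here $\delta\ge n^{2-nB}$, and $\delta=1$ for a regular sequence.*

*The bound also holds with $K=8/(\delta(1-\lambda))$ in each of the following cases:*

*(i) $\lambda=(1-n^{-nB})^{1/B}$;*

*(ii) the sequence is regular and $\lambda=(1-1/(4n^3))^{1/B}$;*

*(iii) $\lambda\in[0,1)$, and there are numbers $\phi_i(t)$ with $|A(t:s)_{ij}-\phi_i(t)|\le4\lambda^{t-s}$ for all $i,j$ and $t\ge s\ge0$. For a regular sequence this includes $\lambda=\sup_t\sigma_2(A(t))$, provided that number is below $1$.*

Cases (i)–(iii) contain Theorem 2 of [1], with its constant $3K=24/(\delta(1-\lambda))$. The statement there is slightly weaker: it has $1$-norms in $X$, an extra factor $d$ in the last term, and the exponent $1/(nB)$ in (i).

One misprint should be noted. The arXiv text of [1] displays $\|\bar x(0)-z^*\|_1$ in the first term, whereas its proof gives the squared norm shown in (2). The square is needed. Take complete graphs, $x_i(0)=0$ and $f_i(z)=|z-a|$, fix $t$, and let $a\to\infty$. The error is $na-O(1)$, while the unsquared bound would be $na/(2\sqrt{t+1})+O(1)$.

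## III. Perturbed Push-Sum Protocol

The functions $f_i$ play no role in this section. We keep the first two updates in (1) and replace the third by
$$x_i(t)=y_i(t)z_i(t)+\epsilon_i(t),\tag{3}$$
with arbitrary vectors $\epsilon_i(t)$. We regard the initial values as the first perturbation, setting $z_i(0)=0$ and $\epsilon_i(0)=x_i(0)$. Then (3) holds for all $t\ge0$.

The size of the perturbation and the disagreement are measured by
$$e(t)=\sum_i\|\epsilon_i(t)\|\quad(t\ge0),\qquad \rho(t)=\max_i\|z_i(t)-\bar x(t-1)\|\quad(t\ge1).$$
Since the columns of $A(t-1)$ sum to one, $\bar x(t-1)=\frac1n\sum_iy_i(t)z_i(t)$. This is a convex combination of the $z_i(t)$, so
$$\rho(t)\le\max_{i,k}\|z_i(t)-z_k(t)\|\le2\rho(t).\tag{4}$$

The goal of the section is the following lemma. Uniform strong connectivity is assumed throughout.

**Lemma 1.** *(a) With $K=6n^2B/\delta^2$,*
$$\sum_{t=1}^T\rho(t)\le K\sum_{t=1}^{T}e(t-1)\qquad\text{for all }T\ge1.\tag{5}$$
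*(b) If $e(t)\to0$, then $\rho(t)\to0$.*

We need two auxiliary facts. The first keeps the weights away from zero.

**Lemma 2.** *We have $\delta\ge n^{2-nB}$, and $\delta=1$ for a regular sequence.*

**Proof.** In one step, a node passes at least a fraction $1/n$ of its weight to each out-neighbor, itself included. Hence $y_i(t)\ge n^{-t}$, which suffices for $t\le nB-2$.

Otherwise let $s=t-nB+1\ge0$. The times $s,\dots,t-1$ contain $n-1$ blocks. The set of nodes reached by the weight held at $j$ at time $s$ never shrinks, and it gains a node in each block until it contains them all. So at time $t$ every node holds at least a fraction $n^{s-t}$ of $y_j(s)$. Summing over $j$ gives $y_i(t)\ge n^{1-nB}\cdot n$.

For a regular sequence, $A(t)\mathbf 1=\mathbf 1$, so $y_i(t)=1$ always. ∎

The second fact is the heart of the proof. Picture node $j$ as a mass $y_j(t)$ placed at $z_j(t)$. The perturbation moves this mass to
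$$u_j(t)=x_j(t)/y_j(t).$$
The mass is then split among the out-neighbors of $j$, and each node $i$ merges what it receives at the center of mass $z_i(t+1)$. Draw a segment for each of these moves. The segments of step $t$ have total length
$$\ell(t)=\sum_j\|u_j(t)-z_j(t)\|+\sum_i\sum_{j\in N_i^{\rm in}(t)}\|u_j(t)-z_i(t+1)\|.$$
We charge this length to the potential
$$P(t)=\sum_{i,k}y_i(t)\,y_k(t)\,\|z_i(t)-z_k(t)\|.$$

**Lemma 3.** *For all $t\ge0$,*
$$\frac{\delta^2}{n}\,\ell(t)\le P(t)-P(t+1)+3n\,e(t).$$

**Proof.** We omit the argument $t$ and mark time $t+1$ by a superscript $+$. Let
$$Q=\sum_{j,l}y_jy_l\|u_j-u_l\|$$
be the potential after the perturbation. Since $y_j\|u_j-z_j\|=\|\epsilon_j\|$ and the weights sum to $n$, the triangle inequality gives
$$Q\le P+2ne.\tag{6}$$

Let $m_{ij}=A_{ij}y_j$ be the mass sent from $j$ to $i$. Then
$$\sum_im_{ij}=y_j,\qquad\sum_jm_{ij}=y_i^+,\qquad\sum_jm_{ij}u_j=y_i^+z_i^+ .$$
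Fix $i$ and $k$. Applying the triangle inequality to the sum over $l$, and then to the sum over $j$, we get
$$\sum_{j,l}m_{ij}m_{kl}\|u_j-u_l\|\ \ge\ y_k^+\sum_jm_{ij}\|u_j-z_k^+\|\ \ge\ y_i^+y_k^+\|z_i^+-z_k^+\|.$$
Now sum over all pairs $(i,k)$. The left sides add up to $Q$. For $i\ne k$ we use the right side, and these terms add up to $P^+$. For $i=k$ we keep the middle expression, in which $y_i^+m_{ij}\ge\delta^2/n$ whenever $j\in N_i^{\rm in}$. Thus
$$Q\ge P^++\frac{\delta^2}n\sum_i\sum_{j\in N_i^{\rm in}}\|u_j-z_i^+\|.\tag{7}$$
Finally, $\frac{\delta^2}{n}\sum_j\|u_j-z_j\|\le\frac{\delta}{n}e\le ne$. Together with (6) and (7), this proves the lemma. ∎

It remains to observe that a connected figure is no wider than its total length.

**Proof of Lemma 1.** Fix $t\ge1$, let $r=\max\{0,t-2B\}$, and consider the segments of steps $r,\dots,t-1$. Because of the self-loops, they include for each node $j$ a track
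$$z_j(r),\ u_j(r),\ z_j(r+1),\ \dots,\ z_j(t).$$
An edge $(j,i)$ present at one of these steps gives a segment joining track $j$ to track $i$.

If $r>0$, these steps contain a block, so all the tracks are connected. If $r=0$, all the tracks start at the origin. In either case, any two points $z_i(t)$ and $z_k(t)$ are joined by a path that uses each segment at most once. By (4), $\rho(t)\le\sum_{s=r}^{t-1}\ell(s)$.

Note that $P(0)=0$, and put $P(s)=e(s)=0$ for $s<0$. Lemma 3 then telescopes to
$$\rho(t)\le\frac n{\delta^2}\Big(P(t-2B)-P(t)+3n\sum_{s=t-2B}^{t-1}e(s)\Big).\tag{8}$$

(a) Sum (8) over $t=1,\dots,T$. The terms in $P$ have a nonpositive sum, and each of $e(0),\dots,e(T-1)$ occurs at most $2B$ times. This gives (5).

(b) By (4), $P(t)\le2n^2\rho(t)$. With $C=2n^3/\delta^2$, inequality (8) therefore yields
$$P(t)\le\frac{C}{1+C}\,P(t-2B)+o(1).$$
Since $C/(1+C)<1$, the sequence $P(t)$ is bounded, and taking upper limits shows that $P(t)\to0$. Then (8) gives $\rho(t)\to0$. ∎

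We will use part (a) in a weighted form.

**Corollary 1.** *If (5) holds with some constant $K$, and $\alpha(t)$ is positive and non-increasing, then for all $T\ge1$,*
$$\sum_{t=1}^T\alpha(t)\rho(t)\le K\sum_{t=1}^T\alpha(t)e(t-1).$$

**Proof.** Multiply (5) at horizon $k$ by $\alpha(k)-\alpha(k+1)$ for $k<T$, and by $\alpha(T)$ for $k=T$. Add the results. ∎

## IV. Convergence Results for the Subgradient-Push Method

The method (1) is the protocol of Section III with $e(0)=X$ and $e(t)\le L\alpha(t)$ for $t\ge1$. For any constant $K$ satisfying (5), Corollary 1 and the monotonicity of the stepsize give
$$\sum_{t=1}^T\alpha(t)\rho(t)\le K\Big(\alpha(1)X+L\sum_{t=1}^{T-1}\alpha^2(t)\Big).\tag{9}$$
This controls the error term in the usual subgradient inequality, which we now derive.

**Lemma 4.** *Under assumptions (b) and (c), for every node $i$, every $v\in\mathbb R^d$ and every $t\ge1$,*
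$$2\alpha(t)\big(F(z_i(t))-F(v)\big)\le n\|\bar x(t-1)-v\|^2-n\|\bar x(t)-v\|^2+b(t),$$
*where $b(t)=6L\alpha(t)\rho(t)+L^2\alpha^2(t)/n$.*

**Proof.** Averaging the last line of (1) over the nodes gives $\bar x(t)=\bar x(t-1)-\frac{\alpha(t)}n\sum_jg_j(t)$. Hence
$$n\|\bar x(t)-v\|^2\le n\|\bar x(t-1)-v\|^2-2\alpha(t)\sum_jg_j(t)'(\bar x(t-1)-v)+\frac{L^2\alpha^2(t)}n .$$
By (c), $f_j$ is $L_j$-Lipschitz. The subgradient inequality at $z_j(t)$, followed by (4), gives
$$\begin{aligned}g_j(t)'(\bar x(t-1)-v)&\ge f_j(z_j(t))-f_j(v)-L_j\rho(t)\\&\ge f_j(z_i(t))-f_j(v)-3L_j\rho(t).\end{aligned}$$
Sum over $j$ and substitute. ∎

**Proof of Theorem 1.** By (9), $\sum_tb(t)<\infty$. Since $\alpha(t)\to0$, Lemma 1(b) gives $\rho(t)\to0$.

Let $F^*=\min F$ and $v\in Z^*$. By Lemma 4, the nonnegative sequence
$$n\|\bar x(t)-v\|^2+\sum_{s>t}b(s)$$
decreases from time $t-1$ to time $t$ by at least $2\alpha(t)(F(z_1(t))-F^*)\ge0$. This has two consequences. First, $\|\bar x(t)-v\|$ converges, and so does $\|z_1(t)-v\|$, because $\rho(t)\to0$. Second, $\sum_t\alpha(t)(F(z_1(t))-F^*)<\infty$, so $\liminf_t F(z_1(t))=F^*$, because $\sum_t\alpha(t)=\infty$.

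Since $z_1(t)$ is bounded and $F$ is continuous, a subsequence of $z_1(t)$ converges to some $z^*\in Z^*$. Taking $v=z^*$, the convergent sequence $\|z_1(t)-z^*\|$ must have limit zero. By (4), $z_i(t)\to z^*$ for every $i$. ∎

**Proof of Theorem 2.** Sum Lemma 4 with $v=z^*$ over times $1,\dots,t+1$. By convexity of $F$,
$$2\Big(\sum_{s=1}^{t+1}\alpha(s)\Big)\big(F(\tilde z_i(t+1))-F(z^*)\big)\le n\|\bar x(0)-z^*\|^2+\sum_{s=1}^{t+1}b(s).$$
Now use (9), together with $\sum_{s=1}^{t+1}s^{-1/2}\ge\sqrt{t+1}$ and $\sum_{s=1}^Ts^{-1}\le1+\ln T$. This proves (2) for every $K$ satisfying (5). Lemmas 1 and 2 supply $K=6n^2B/\delta^2$ and the claims about $\delta$.

The rate is now established. What is left is to express the constant in terms of $\lambda$.

*Cases (i) and (ii).* Here $\lambda=(1-\eta)^{1/B}$, with $\eta=n^{-nB}$ or $\eta=1/(4n^3)$. By Lemma 2, $\eta\le\delta/n^2\le1/4$ in both cases. Hence
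$$1-\lambda\le-\ln\lambda\le\frac{\eta}{B(1-\eta)}\le\frac{4\delta}{3n^2B},$$
which says that $6n^2B/\delta^2\le8/(\delta(1-\lambda))$.

*Case (iii).* The hypothesis concerns matrix products, and this is the only place where they occur. We rederive the estimate in Lemma 1(a) of [1]. Unrolling the linear updates gives
$$y_i(t+1)\big(z_i(t+1)-\bar x(t)\big)=\sum_{s=0}^t\sum_j\Big(A(t:s)_{ij}-\frac{y_i(t+1)}n\Big)\epsilon_j(s).$$
The number $y_i(t+1)/n=\sum_kA(t:s)_{ik}\,y_k(s)/n$ is a convex combination of the entries in row $i$ of $A(t:s)$. So each coefficient above has absolute value at most $8\lambda^{t-s}$, and
$$\rho(t+1)\le\frac8\delta\sum_{s=0}^t\lambda^{t-s}e(s).$$
Summing over $t$ gives (5) with $K=8/(\delta(1-\lambda))$.

For a regular sequence, let $J=\mathbf 1\mathbf 1'/n$. Double stochasticity gives $A(t:s)-J=(A(t)-J)\cdots(A(s)-J)$, and $A(k)-J$ has spectral norm $\sigma_2(A(k))$. The hypothesis of (iii) therefore holds with $\phi_i(t)=1/n$ and $\lambda=\sup_k\sigma_2(A(k))$. ∎

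## V. Conclusions

Both convergence theorems of [1] follow from a lower bound on the push-sum weights, one inequality for the weighted sum of pairwise distances, and the standard subgradient argument. The network enters the constant $6n^2B/\delta^2$ only through its size, its connectivity period and its smallest weight. In particular, the constant is polynomial in $n$ and $B$ whenever $1/\delta$ is, with no separate estimate of the mixing speed.

We have not determined the best dependence on $\delta$ in Lemma 1(a). It would be interesting to know whether $\delta^{-2}$ can be replaced there by $\delta^{-1}$, at the cost of a factor polynomial in $n$ and $B$.

## References

[1] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automat. Control* 60 (2015); arXiv:1303.2289.

[2] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. IEEE FOCS*, 2003.

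[3] K. I. Tsianos, S. Lawlor and M. G. Rabbat, "Push-sum distributed dual averaging for convex optimization," *Proc. IEEE CDC*, 2012.

[4] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automat. Control* 54 (2009).

[5] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," arXiv:1406.2075.

[6] A. Nedić, A. Olshevsky and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," arXiv:1709.08765.

[7] Y. Lin and J. Liu, "Subgradient-push is of the optimal convergence rate," arXiv:2203.16623.

[8] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443.

[9] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis," arXiv:2608.16271.

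[10] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.* 49 (2011); arXiv:1004.1447.

[11] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207.

[12] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[13] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," arXiv:1901.11374.

[14] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Control* 54 (2009).
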